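# Saturated Linear Car-following Control: Exact Thresholds for Energy String Stability and, at High Gain, for Uniqueness of the Response

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the linear constant time gap controller of an automated vehicle (AV) still attenuates traffic oscillations once its acceleration and speed are limited. The model is second order, without delay or integrator windup, and no harmonic approximation is made. The limits enter through one dimensionless number $V$, proportional to the speed range divided by the smaller acceleration limit. Let $\kappa=k_d\tau^2+2k_v\tau$, where $k_d,k_v$ are the gains and $\tau$ is the time gap.

First, for all positive gains and arbitrarily asymmetric limits, the AV amplifies no leader motion, in a weighted energy of speed and acceleration, if and only if $\kappa\ge2$ and $V\le\Theta_1$. Second, for symmetric acceleration limits and $\kappa\ge5$, every leader obeying the same limits produces a unique, globally attracting speed response if and only if $V<\Theta_2$. Both thresholds are minima of explicit functions of one variable. Under the assumptions of the second result, all rings of identical AVs converge to a common speed when $V<\Theta_2$, while long rings can carry permanent waves when $V\ge1.01\,\Theta_2$.

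**Keywords:** Automated vehicles; Car-following; Traffic oscillation; Saturation; Nonlinear string stability

## 1. Introduction

A major hope for automated vehicles (AVs) is that they will absorb stop-and-go oscillations. These oscillations are large, and vehicles inside them reach their acceleration and speed limits. A useful guarantee must therefore hold while the limits are active.

Car-following (CF) controllers are usually assessed by string stability, the requirement that disturbances do not grow along a platoon (Swaroop and Hedrick, 1996; Naus et al., 2010; Ploeg et al., 2014). For the linear constant time gap controller without limits, the condition is $\kappa=k_d\tau^2+2k_v\tau\ge2$ (Liang and Peng, 1999).

Less is known with limits. Davis (2014) proved that, when $k_v\tau=1$, a platoon starting in equilibrium never saturates if its leader respects the limits. The reason is a nonnegative impulse response, a property also used by Lunze (2019). Zhou et al. (2021) showed by simulations and experiments that limits can make a string-stable controller overshoot. Coexistence of uniform flow and waves on rings has been studied by numerical continuation and experiments (Orosz et al., 2009; Szaksz et al., 2025). Rigorous sufficient conditions exist for specially designed nonlinear controllers (Karafyllis et al., 2020; Theodosis et al., 2026; Trakas et al., 2026), but they do not apply to the clipped linear law.

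The closest work is Li and Zhou (2025). Building on Li and Ouyang (2011), they analyzed the linear law with both saturations by describing functions. They asked whether the linear test misjudges string stability. They also noted that harmonic balance can return several candidate responses, which they screened by a local test. That analysis is approximate and concerns sinusoidal leaders. It leaves open which saturated vehicles are string stable, and when the steady response is unique.

This paper gives necessary and sufficient conditions for both questions, for a vehicle whose speed integrator stops at the limits. To our knowledge, no such conditions were previously available.

1. Theorem 1 characterizes string stability in the energy (5), for all gains, asymmetric limits and unrestricted leaders. It yields the sufficient design rule
$$
\kappa\ge2,\qquad \frac{v_{\max}-v_{\min}}{\min(a_{\max},-a_{\min})}\le 3\sqrt{\tau^2+\frac{2k_v\tau-1}{k_d}} .
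$$
2. For symmetric acceleration limits and $\kappa\ge5$, Theorem 2 characterizes when the AV forgets its initial state behind every leader that obeys the same limits. This range includes the default gains of Li and Zhou (2025).
3. Theorem 3 gives global convergence on rings of identical AVs of any size. Under the assumptions of Theorem 2, it locates the onset of permanent waves to within one percent.

Several tools are classical. The energy balance is in the spirit of Popov's criterion, and the lower bound in Lemma 2 uses the device of Modica and Mortola (1977). Section 4 follows the worst-case trajectory viewpoint of absolute stability (Margaliot, 2006). The link between convergence and nonlinear frequency responses is due to Pavlov et al. (2007). Pogromsky and Matveev (2013) give sufficient conditions for stability of forced oscillations.

Section 2 presents the model. Sections 3 and 4 analyze string stability and uniqueness of the response. Section 5 treats rings, Section 6 gives an example, and Section 7 concludes.

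## 2. Modeling the CF problem with limits

Let $u$ and $v$ be the speeds of the leader and the AV, measured from $v_{\min}$. Let $s$ be the spacing minus its desired value at speed $v_{\min}$. With $k_d,k_v,\tau>0$, the acceleration command $a$ is given by
$$
\dot s=w:=u-v,\qquad a=k_d(s-\tau v)+k_vw. \tag{1}
$$
Let $\sigma$ clip its argument to $[a_{\min},a_{\max}]$, where $a_{\min}<0<a_{\max}$. Put $\bar a=\min(a_{\max},-a_{\min})$ and
$$
\kappa=k_d\tau^2+2k_v\tau,\qquad h=\frac{k_v+k_d\tau}{\sqrt{k_d}},\qquad V=\frac{\sqrt{k_d}\,(v_{\max}-v_{\min})}{\bar a}. \tag{2}
$$
Choose units in which $k_d=\bar a=1$, and write $c=k_v$. Then $h=c+\tau$, $\kappa=h^2-c^2$, and the speed range is $[0,V]$. The vehicle obeys
$$
\dot v=\begin{cases}0&\text{if } v=V,\ a>0,\ \text{ or } v=0,\ a<0,\\ \sigma(a)&\text{otherwise.}\end{cases} \tag{3}
$$
This system is a Lipschitz perturbation of a maximal monotone inclusion, so it has unique global absolutely continuous solutions (Brezis, 1973). Differential relations are understood almost everywhere. Differentiating (1) gives
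$$
\dot a=w+c\dot u-h\dot v. \tag{4}
$$
The *reflection* $(u,v,a)\mapsto(V-u,V-v,-a)$ exchanges the two acceleration limits and otherwise preserves the model.

**Remark 1.** In Li and Zhou (2025), the speed is the clipped output of an integrator that keeps running at the limit. In (3) the integrator stops. Remark 2 shows why this matters. As in that paper, collision avoidance is not part of the model.

**Lemma 1.** *If $0\le u\le V$, then $s$ and $a$ are bounded.*

*Proof.* While $s\ge a_{\max}+hV$, we have $a\ge a_{\max}$. The AV then reaches $V$ within time $V/a_{\max}$, after which $\dot s\le0$. So $s$ is bounded above. Reflection gives a lower bound. ∎

## 3. String stability analysis

### 3.1. Energy balance

By (4), the leader acts only through $u+c\dot u$. Fix an equilibrium speed $v_e\in(0,V)$ and measure oscillations by the energy of this signal:
$$
E_t[u]=\int_0^t(u-v_e+c\dot u)^2\,dt'. \tag{5}
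$$
If $u(0)=v_e$, this equals $\int_0^t[(u-v_e)^2+c^2\dot u^2]\,dt'+c(u(t)-v_e)^2$. In physical units, the weight $c$ is $k_v/k_d$.

The AV is *string stable* if, starting from $u=v=v_e$ and $a=0$, we have $E_t[v]\le E_t[u]$ for every $t$ and every $u\in H^1_{\rm loc}$. The leader need not respect any limit. For the unsaturated model, this is the usual requirement that the frequency response have magnitude at most one. In a platoon of string-stable AVs with a common ratio $k_v/k_d$, it bounds the $L^2$ norms of speed deviation and acceleration independently of the platoon length.

Write $\tilde v=v-v_e$. By (4), $u-v_e+c\dot u=\dot a+\tilde v+h\dot v$. Squaring gives
$$
E_t[u]-E_t[v]=\big[2a\tilde v+\tau\tilde v^2\big]_0^t+\int_0^t\mathcal L,\qquad
\mathcal L=\dot a^2+2h\dot a\dot v+\kappa\dot v^2-2a\dot v. \tag{6}
$$

### 3.2. Cost of one excursion

For $\kappa\ge2$ and $m,x\ge0$, put $\sigma_1(x)=\min(x,1)$ and
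$$
f_m(x)=\sigma_1(x)\big(\kappa\sigma_1(x)-2x+m\big).
$$
This function is nonnegative on $[0,M]$, where $M=(\kappa+m)/2$. Define
$$
G(m)=2\int_0^{M}\Big(\sqrt{f_m}+\min\{\sqrt{f_m},\,h\sigma_1\}\Big)dx,\qquad
\Theta_1=\min_{m>0}\frac{G(m)}m. \tag{7}
$$
The function $G$ is at least of order $\sqrt m$ for small $m$ and of order $m^{3/2}$ for large $m$. Hence the minimum is attained and is continuous in $(\kappa,h)$.

An *excursion* is an interval $(t_0,t_1)$, with $t_1\le\infty$, on which $a\ne0$ and at whose ends $a$ tends to zero. Its *cost* is $\int\mathcal L$. Almost everywhere on $\{a=0\}$ we have $\mathcal L=0$.

**Lemma 2.** *If $\kappa\ge2$ and $V\le\Theta_1$, every excursion has nonnegative cost. This uses only (3), with $\kappa$ and $h>0$ regarded as independent parameters.*

*Proof.* Reflect if necessary, and divide $(a,v)$ by the relevant acceleration limit, which is at least one. This does not enlarge the speed range. So we may assume $a>0$ and $a_{\max}=1$.

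Let $t_V$ be the first time in $[t_0,t_1]$ with $v=V$, or $t_1$ if there is none. Put $x_V=a(t_V)$, and let $\Delta v\le V$ be the speed gain. For every $m\ge0$,
$$
\int\mathcal L+m\Delta v=\int_{t_0}^{t_V}\big(\dot a^2+f_m(a)\big)dt+2h\int_0^{x_V}\sigma_1\,dx+\int_{t_V}^{t_1}\dot a^2dt. \tag{8}
$$
If $a\le\kappa/2$ on $[t_0,t_V]$, take $m=0$. All terms on the right are then nonnegative.

Otherwise choose $m>0$ so that $M=\max_{[t_0,t_V]}a$. The command travels from $0$ to $M$ and then to $x_V$. Since $\dot a^2+f_m\ge2|\dot a|\sqrt{f_m}$, the right side of (8) is at least
$$
2\int_0^M\sqrt{f_m}+2\int_{x_V}^M\sqrt{f_m}+2h\int_0^{x_V}\sigma_1\ \ge\ G(m)\ \ge\ mV. \qquad∎
$$

### 3.3. The exact criterion

**Theorem 1.** *The AV (1), (3) is string stable in the sense of Subsection 3.1 if and only if $\kappa\ge2$ and $V\le\Theta_1$.*

*Proof.* **Sufficiency.** Fix $t^*$, and continue the leader after $t^*$ so that $u-v_e+c\dot u=0$. After $t^*$, $E_t[u]$ is constant and $E_t[v]$ is nondecreasing. If $a$ vanishes at some $t\ge t^*$, then (6) and Lemma 2 give $E_{t^*}[v]\le E_{t^*}[u]$.

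Otherwise $a$ keeps one sign, say positive. Then $v$ is nondecreasing and $\dot a=-\tilde v-h\dot v$. If $\tilde v$ were ever positive, $a$ would tend to $-\infty$. Hence $v\le v_e<V$ and $\int\sigma(a)<\infty$. Since $a$ is Lipschitz after $t^*$, it tends to zero. Letting $t\to\infty$ in (6) and applying Lemma 2 again gives the inequality.

**Necessity.** Every Lipschitz command with $a(0)=0$ is produced by some leader: compute $v$ from (3) and solve (4) for $u$. It therefore suffices to find a command that returns $(a,v)$ to $(0,v_e)$ at negative total cost.

Let $\chi$ be a smooth bump of one sign. For small $\varepsilon$, the command $\varepsilon\chi(\varepsilon t)$ makes any prescribed speed change $\int\chi$ within the range, at cost
$$
\varepsilon^3\int\chi'^2+\varepsilon(\kappa-2)\int\chi^2 .
$$
If $\kappa<2$, two opposite bumps finish the proof. In every case, speed changes can be made at arbitrarily small cost.

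Now let $\kappa\ge2$ and $V>\Theta_1$. By reflection assume $a_{\max}=1$. Let $m$ minimize (7). On $(0,M]$, the ratio $f_m/\sigma_1^2$ decreases strictly from $\infty$ to $0$, so it equals $h^2$ at one point $x_m$.

Consider the command that rises from $0$ to $M$ and then falls to $x_m$, always with $|\dot a|=\sqrt{f_m(a)}$. It takes finite time because the zeros of $f_m$ are simple. Differentiating (7) under the integral shows that its speed gain is
$$
\int_0^M\frac{\sigma_1}{\sqrt{f_m}}+\int_{x_m}^M\frac{\sigma_1}{\sqrt{f_m}}=G'(m)=\frac{G(m)}m=\Theta_1 .
$$
Insert a pause of length $V-\Theta_1$ at $a=M$, so that the gain becomes $V$.

Move slowly from $v_e$ to $0$ and apply this command. Then lower $a$ slowly to zero while $v=V$, and return slowly to $v_e$. By (8), the total cost is arbitrarily close to $G(m)-mV<0$. ∎

Under these conditions the same balance holds over a period of any periodic motion. Indeed, either the period splits into excursions, or $a$ has one sign, $v$ is constant and $\mathcal L=\dot a^2$. By Parseval's identity, behind a sinusoidal leader of any amplitude, every periodic response has gain at most one at the forcing frequency.

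**Proposition 1.** *For $\kappa\ge2$, we have $3\sqrt{\kappa-1}\le\Theta_1\le\sqrt{12\kappa}$.*

*Proof.* From $f_m(x)\le\kappa+m-2x$ we get $G(m)\le\frac43(\kappa+m)^{3/2}$. Taking $m=2\kappa$ gives the upper bound.

For the lower bound put $b=\sqrt{\kappa-1}$, $y=\sqrt{\kappa-2+m}$ and $g=\min(y,\sqrt\kappa)\le h$. Since $\sqrt{f_m(x)}\ge yx$ on $[0,1]$, integration gives
$$
G(m)\ge y+\tfrac23y^3+g(y^2+1)-\tfrac13g^3 .
$$
If $m\le2$, the right side is $2y+\frac43y^3\ge3y^2$, and $y^2-bm=(b-1)(b+1-m)\ge0$.

If $m>2$, put $z=\sqrt{y^2+1}=\sqrt{b^2+m}$. Then $y+\frac23y^3\ge\frac23z^3-\frac1{4y}$ and $\int_b^g(z^2-x^2)dx\ge g-b\ge\frac1{2y}$. Therefore
$$
G(m)-3bm\ge\tfrac23z^3+bz^2-\tfrac13b^3-3b(z^2-b^2)=\tfrac23(z-2b)^2(z+b)\ge0. \qquad∎
$$

The lower bound is the design rule stated in Section 1.

**Remark 2.** With integrator windup, (6) still holds, and no gains are string stable in this sense. Wind the internal state far below the range and slowly raise $a$ to a value $M>\max(1,\kappa/2)$. Then cross the range with $a=M$, and unwind slowly. With $a_{\max}=1$, the total cost approaches $(\kappa-2M)V<0$.

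## 4. Response uniqueness analysis

Throughout this section, **$a_{\max}=-a_{\min}=1$ and $\kappa\ge5$**. Leaders are *admissible*, meaning $0\le u\le V$ and $|\dot u|\le1$. The initial state of the AV is arbitrary.

### 4.1. The linear response and the fastest ramps

Define $\theta\in(0,1)$ by $\theta+1/\theta=h$. Since $h>\sqrt5$, we have $\theta<0.62$. Also $c^2=\theta^{-2}+\theta^2+2-\kappa$, so $c\theta<1$ and $\tau>\theta$. The linear transfer function is
$$
\frac{1+cz}{z^2+hz+1}=\frac1{1+\theta z}\Big(c\theta+\frac{1-c\theta}{1+z/\theta}\Big).
$$
Its impulse response $F$ is thus a positive probability density on $(0,\infty)$. Extend $u$ admissibly to negative times. Then $v^L=F*u$ is admissible, so it also solves the saturated model. The question is whether it attracts all other solutions.

For $\lambda>0$, the function $x(t)=\lambda(e^{t/\theta}-e^{\theta t})/(\theta^{-1}-\theta)$ is increasing and convex for $t\ge0$. It solves $\ddot x=h\dot x-x$. Define $S$ and $\Gamma$ on $[-1,1]$ by
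$$
S(1-x(t))=\dot x(t),\qquad \Gamma(a)=S(a)+ha-c,\qquad\text{so that}\quad \Gamma'(a)=\frac{1-a}{S(a)} .
$$
When $\dot u=1$ and $\dot v=a$, the curve $w=\Gamma(a)$ is an orbit, traversed with $\dot a=S(a)$. We call it the *ramp*. Put
$$
T=\Gamma(1)=\tau+\lambda,\qquad W=\Gamma(0),\qquad B=\Gamma(-1),\qquad \phi(y)=cy+\tfrac12y^2,
$$
$$
\nu_\pm=\int_0^1\frac{x\,dx}{S(\pm x)},\qquad
\rho_\pm=\iint_{0<x<y<1}\frac{x(1-y)}{S(\pm x)S(\pm y)}\,dx\,dy .
$$
Dependence on $\lambda$ is shown only when needed. Note that $\phi(T)=\kappa/2+h\lambda+\lambda^2/2$. Finally, define
$$
Q=2h+\lambda+\frac{\kappa-2}\lambda+2\nu_+,\quad R=Q-\frac{\rho_++\rho_-}\lambda,\quad
\Theta_2=\min_{\lambda\ge4/5}R,\quad \Theta_3=\min_{\lambda\ge4/5}Q. \tag{9}
$$

**Lemma 3.**

(a) *$S$ is decreasing, $S(a)\ge\lambda+(1-a)/\theta$, and $0\le\Gamma'\le\theta$. Moreover $W\ge\lambda+\tau-\theta$, $\nu_-\le\nu_+\le1/(2\lambda)$, $2\nu_-\le W-B$, and $\lambda\nu_+$ is nondecreasing in $\lambda$.*

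(b) *While $\dot v=\sigma(a)$ and $\pm a\ge-1$, the function $g=\pm w-\Gamma(\pm\sigma(a))$ satisfies $\dot g\le\theta|g|$. Hence each of $g<0$ and $g\le0$ persists.*

(c) *$\phi(W)=\phi(T)-1+\lambda\nu_+-\rho_+\ge\phi(T)-\frac65$. If $W\ge\tau$, then $\phi(W)\ge\phi(T)-1$.*

(d) *If $\lambda\ge4/5$, then $B\ge\tau$ and*
$$
\lambda(R-\nu_+)=\phi(T)-1+\phi(W)-\rho_-\ \ge\ 2h\lambda+\lambda^2+\kappa-2. \tag{10}
$$

*Proof.* (a) Use convexity of $x$, the identity $\dot x=x/\theta+\lambda e^{\theta t}$, and $W-B=\int_0^1(1+y)/S(-y)\,dy$. For the last claim, $S(a)/\lambda$ is an increasing function of $(1-a)/\lambda$.

(b) By reflection take the plus sign. If $a\ge1$, then $\dot g=\dot u-1\le0$. If $|a|\le1$, then (4) gives
$$
\dot g=-(1-\dot u)(1-c\Gamma')-\Gamma'g\le\theta|g| .
$$

(c) Integrate over $[0,1]$ the identity
$$
\frac d{da}\big[\phi(\Gamma(a))-a\big]=\frac{a(\tau-\Gamma(a))}{S(a)} . \tag{11}
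$$
Substituting $\Gamma(a)=T-\int_a^1(1-y)/S(y)\,dy$ gives the equality. By (a), the right side of (11) is at most $\theta^2a$, and $\theta^2/2<1/5$. It is nonpositive if $W\ge\tau$.

(d) By (a),
$$
T-B\le\int_0^2\frac{y\,dy}{0.8+1.6y}=\tfrac54-\tfrac5{16}\ln5<\tfrac45\le\lambda .
$$
Hence $B\ge\tau$ and $\rho_++\rho_-\le\nu_+(T-W)+\nu_-(W-B)\le\lambda\nu_+$. Now use (c) and (9). ∎

By (10), the minima in (9) are attained.

**Proposition 2.** *We have $2(h+\sqrt{\kappa-2})<\Theta_2\le\Theta_3\le2(h+\sqrt{\kappa-1})$ and $\Theta_3<1.01\,\Theta_2$.*

*Proof.* The lower bound follows from (10). For the upper bound, use $\nu_+\le1/(2\lambda)$ at $\lambda=\sqrt{\kappa-1}$.

A minimizer of $R$ thus satisfies $\lambda+(\kappa-2)/\lambda\le2\sqrt{\kappa-1}$, so $\lambda\ge\sqrt{\kappa-1}-1\ge1$. There $\rho_+\le1/24$ and $\rho_-\le1/(24\cdot2.6^2)$. Hence $Q-R<0.05$, whereas $\Theta_2>7$. ∎

### 4.2. The half-cycle estimate

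The next lemma bounds the speed range needed to turn a positive speed difference into a large negative one.

**Lemma 4.** *Let $0<\lambda\le\lambda_0$, $W=W(\lambda)$ and $t_0<t^\circ<t_1$. Suppose that:*

- *$a(t_0)=0$, $w(t_0)\le W(\lambda_0)$, and $a>0$ on $(t_0,t_1)$;*
- *$v<V$ on $[t_0,t^\circ)$;*
- *$w(t^\circ)=0$, $w(t_1)=-W$, and $-W\le w\le0$ on $[t^\circ,t_1]$.*

*Then $\lambda_0V\ge\max(\lambda\Theta_2,1)$.*

*Proof.* **Step 1: the acceleration saturates.** On $[t^\circ,t_1]$ put $P=a+\phi(|w|)$. By (4),
$$
\dot P=(|w|-\tau)\dot v-|w|(1+\dot u),\qquad P(t_1)\ge\phi(W). \tag{12}
$$
So $P$ is nonincreasing while $|w|\le\tau$. Following the solution until $|w|\ge\min(W,\tau)$ and using Lemma 3(c) gives
$$
P\ge\phi(\min(W,\tau))\ge\tfrac\kappa2-\tfrac65\ge1.3. \tag{13}
$$
In particular $a(t^\circ)>1$. Let $t_a$ be the last time before $t^\circ$ with $a=1$. Let $t_b\ge t^\circ$ be the first time with $a=1$, $v=V$ or $t=t_1$. Put
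$$
L=t_b-t_a,\qquad T_a=w(t_a),\qquad \beta=-w(t_b)\in[0,W],\qquad p=V-v(t_b).
$$
On $(t_a,t_b)$ we have $\dot v=1$, $w$ is nonincreasing, and $\dot a\le w-\tau$. Hence $T_a>\tau$.

By Lemma 3(b), $w\le\Gamma_{\lambda_0}(\sigma(a))$ on $[t_0,t_a]$. Thus $T_a\le\tau+\lambda_0$, and $\dot a\le S_{\lambda_0}(a)$ there while $a\le1$. The speed gained before $t_a$ is therefore at least $\nu_+(\lambda_0)$. By Lemma 3(a),
$$
\lambda_0V\ge\lambda\nu_+(\lambda)+\lambda_0(L+p). \tag{14}
$$

**Step 2: the saturated interval.** With $y=t_b-t$, admissibility gives
$$
w\le\min(T_a,\ 2y-\beta,\ p+y).
$$
This minimum equals $T_a$ for $y\ge L$, because $w(t_a)=T_a$. Integrating $\frac d{dt}(a-cw)=w-\tau$ yields
$$
(T_a-\tau)L\ge a(t_b)-1+c(T_a+\beta)+\tfrac14(T_a+\beta)^2+\tfrac14(T_a-\beta-2p)_+^2 . \tag{15}
$$
Equality holds when $w$ equals the minimum above.

Let $q=\min\{p,(T-\beta)/2\}$ and
$$
H(x)=a(t_b)-1+c(x+\beta)+\tfrac14(x+\beta)^2+\tfrac14(x-\beta-2q)_+^2+(x-\tau)q .
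$$
The function $H$ is convex, $H'(T)=c+T$, and
$$
K:=H(T)=\phi(T)-1+P(t_b)+q(q+\beta-\tau). \tag{16}
$$
We claim that
$$
K\ge\lambda(c+T)\quad\Longrightarrow\quad\lambda_0(L+p)\ge K+\lambda(p-q). \tag{17}
$$
Replacing $p$ by $q$ does not change $(x-\beta-2p)_+$ for $x\le T$. If $T_a\ge T$, the right side of (15) is increasing in $T_a$, so $\lambda_0L\ge K-\lambda q$. If $T_a<T$, then
$$
(T_a-\tau)(L+q)\ge H(T_a)\ge K-(c+T)(T-T_a)\ge K(T_a-\tau)/\lambda,
$$
and again $\lambda_0L\ge K-\lambda q$. This proves (17).

**Step 3: the exit from saturation.** There are two cases.

**Case (1): $\lambda\ge4/5$.** By (10), (14), (16) and (17), it suffices to prove
$$
P(t_b)+q(q+\beta-\tau)\ge\phi(W)-\rho_- . \tag{18}
$$
Let $t_c\ge t_b$ be the first time with $v=V$ or $t=t_1$. By (12), $P(t_c)\ge\phi(W)$. If $t_c=t_b$, then $q=0$ or $\beta=W\ge\tau$, and (18) follows.

Otherwise $a(t_b)=1$. On $[t_b,t_c]$ we have $a\le1$, since $a>1$ would imply $\dot a\le w-\tau<0$. So $\dot v=a$ there.

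By (11) and $B\ge\tau$, we have $a+\phi(\Gamma(-a))\le\phi(W)$. Hence $|w|\ge\Gamma(-a)$ at $t_c$. By Lemma 3(b), the same holds on all of $[t_b,t_c]$. Consequently $\beta\ge B$ and
$$
\dot a\le-S(-a)+c(1+\dot u)\le\dot u\,S(-a),
$$
because $S(-a)=\Gamma(-a)+ha+c\ge c$.

Put $r=v(t_c)-v$ and $\delta(a)=\int_a^1(1-y)/S(-y)\,dy$. Note that $\delta\le\theta<\tau\le|w|$. Define
$$
\Lambda=P+r(r+|w|-\tau)-r\,\delta(a)+\int_0^a\frac{x\,\delta(x)}{S(-x)}dx .
$$
Then
$$
\begin{aligned}
\dot\Lambda&=-|w|(1+\dot u)-r(a+\dot u)+a\delta+\big[r(1-a)+a\delta\big]\frac{\dot a}{S(-a)}\\
&\le(1+\dot u)(a\delta-ra-|w|)\le0 .
\end{aligned}
$$
Write $j(\beta,r)=1+\phi(\beta)+r(r+\beta-\tau)$. Comparing $\Lambda(t_b)$ with $\Lambda(t_c)\ge\phi(W)$ gives
$$
j(\beta,r(t_b))\ge\phi(W)-\rho_-=j(B,\nu_-). \tag{19}
$$
The last equality holds because $\Lambda$ is constant along the reflected ramp $\dot u=-1$, $|w|=\Gamma(-a)$, from $a=1$ to $a=0$.

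The left side of (18) is $j(\beta,q)$. If $q\ge r(t_b)$, then (18) follows, since $j$ increases in $r$. Otherwise $q<p$, so $q=(T-\beta)/2$. The function $\beta\mapsto j(\beta,(T-\beta)/2)$ has derivative $c+(\beta+\tau)/2>0$. Thus
$$
j(\beta,q)\ge j(B,(T-B)/2)\ge j(B,\nu_-),
$$
which proves (18).

**Case (2): $\lambda<4/5$.** Suppose first that $p>0$. Then $a(t_b)=1$ or $\beta=W$, so (13) gives $\phi(\beta)\ge\phi(\min(W,\tau))-1$. Put $d=(\tau-\beta)_+<h$, and note that $\phi(\tau)-\phi(\tau-d)=hd-d^2/2$. Using $h>\sqrt5$, we obtain two subcases.

- If $W\ge\tau$, then $hd-d^2/2\le1$, so $d\le\sqrt5-\sqrt3<0.505$.
- If $W<\tau$, then $hd-d^2/2\le11/5$, so $d<1.47$. Also Lemma 3(c) gives $h\lambda+\lambda^2/2<6/5$, so $\lambda<1/2$. This bound on $\lambda$ does not require $p>0$.

The last term in (16) is at least $-d^2/4>-0.55$, and it vanishes if $p=0$. With (13), this gives $K\ge h\lambda+\lambda^2/2+2\ge\lambda(c+T)$. So (17) applies.

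By (12), $P(t_b)\ge\phi(W)-\lambda p$. Hence
$$
\lambda_0V\ge\phi(T)-1+\phi(W)-q(T-\beta-q).
$$
The subtracted term is zero if $p=0$, and otherwise at most $(\lambda+d)^2/4$. By Lemma 3(c),
$$
\lambda_0V\ge\kappa-2+2h\lambda+\lambda^2-\ell
=2\lambda\big(h+\sqrt{\kappa-1}\big)+\big(\sqrt{\kappa-1}-\lambda\big)^2-1-\ell,
$$
where $\ell=0.43$ if $W\ge\tau$ and $\ell=1.18$ if $W<\tau$. In these two subcases, $(\sqrt{\kappa-1}-\lambda)^2-1$ is at least $0.44$ and $1.25$, respectively. Proposition 2 now gives $\lambda_0V\ge\lambda\Theta_2$. Also $\lambda_0V\ge3-\ell>1$. ∎

### 4.3. The exact threshold

**Theorem 2.** *Assume symmetric acceleration limits and $\kappa\ge5$.*

(i) *If $V<\Theta_2$, then $v-F*u\to0$ for every admissible leader and every initial state.*

(ii) *If $V\ge\Theta_2$, some periodic admissible leader has two distinct periodic speed responses. One is $F*u$, and the other sweeps the entire range $[0,V]$.*

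*Proof.* (i) We first show that eventually $\dot v=a$, except when the AV is held at a speed limit. If $a$ eventually has one sign, then either $v$ reaches a limit and stays there, or $\int|\sigma(a)|<\infty$ and $a\to0$. So assume that $a$ has arbitrarily late zeros.

Call $\lambda_0$ a *bound* if $|w|\le W(\lambda_0)$ at all sufficiently late zeros of $a$. By Lemma 3(a), $V$ is a bound. We claim that, for any bound $\lambda_0$, there is a time after which
$$
g:=-w-\Gamma_\lambda\big((-\sigma(a))_+\big)<0 \tag{20}
$$
for all $\lambda\in(0,\lambda_0]$ with $\max(\lambda\Theta_2,1)>\lambda_0V$.

If $w\le0$ eventually, then $w$ is integrable by Lemma 1. It is also Lipschitz, so $w\to0$. The claim follows from $W\ge\tau-\theta>0$.

Otherwise choose a time with $w>0$, later than a zero of $a$ from which the bound holds. At that time $g<0$. Suppose $g$ next vanishes at $t_1$. Near $t_1$ we have $v>u\ge0$, so Lemma 3(b) excludes $a(t_1)<0$. Thus $a(t_1)\ge0$ and $w(t_1)=-W$.

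Let $t^\circ=\sup\{t<t_1:w(t)>0\}$ and $e=a-cw$, so that $\dot e=w-\tau\dot v$. Just before $t_1$ we have $e>cW$. This is clear if $a(t_1)>0$, and it follows from $\dot e<0$ near $t_1$ if $a(t_1)=0$. On the other hand, $g<0$ and $a\le0$ imply
$$
e<a+cW+c\theta|a|\le cW .
$$
So on $[t^\circ,t_1)$, the inequality $e>cW$ forces $a>0$, and hence $\dot e\le0$. Continuing backward, $a>0$ on all of $[t^\circ,t_1)$.

Let $t_0$ be the last zero of $a$ before $t^\circ$. On $[t_0,t^\circ)$ we have $v<V$, since $v$ is nondecreasing and $w>0$ arbitrarily close to $t^\circ$. Lemma 4 now contradicts the choice of $\lambda$. This proves (20), and the reflected inequality holds as well.

It follows that $\lambda_0(1+V/\Theta_2)/2$ is again a bound. After finitely many repetitions, $\lambda_0V<1$. Then (20) and its reflection hold for all $\lambda\in(0,\lambda_0]$ from a common time on. Letting $\lambda\to0$ gives $|w|\le\tau$. Hence $\dot a\le0$ wherever $a>1$ and $v<V$, and the reflected statement holds too. After the next zero of $a$, the acceleration limit is never active.

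Let $s^L$ be the spacing of the linear response, and put $\xi=v-v^L$ and $\zeta=s-s^L$. Then
$$
\dot\zeta=-\xi,\qquad \dot\xi=\zeta-h\xi-(a-\dot v).
$$
Eventually $(a-\dot v)\xi\ge0$, because $0\le v^L\le V$. Thus $\frac d{dt}(\xi^2+\zeta^2)\le-2h\xi^2$. The Lipschitz function $\xi$ is square integrable, so it tends to zero.

(ii) Choose $\lambda\ge4/5$ with $R(\lambda)=V$, and put $L=V-\nu_+-\nu_-$. By (10) and Lemma 3(a), $L\ge T$. Start from $(u,v,a)=(W,0,0)$ and proceed in three stages.

1. Follow the ramp until $a=1$, $w=T$ and $v=\nu_+$.
2. For a time $L$, set $\dot v=1$ and $w=\min(T,\,2y-B,\,\nu_-+y)$, where $y$ is the time remaining.
3. Follow the reflected ramp from $(a,w)=(1,-B)$ to $(0,-W)$.

In stage 2, equality holds in (15), with $T_a=T$, $\beta=B$ and $p=q=\nu_-$. By (10), (16) and (19), the stage ends with $a=1$. During it, $\dot a=w+c\dot u-h$ is nonincreasing. So $a\ge1$ throughout, as (3) requires.

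The leader accelerates at rate one, rests at $V$, and brakes at rate one. It is therefore admissible. The final state $(V-W,V,0)$ is the reflection of the initial state. Appending the reflected motion gives a periodic solution. It differs from $F*u$, which lies strictly inside $(0,V)$ because $F>0$. ∎

## 5. Oscillation analysis on a ring road

Consider $N\ge2$ identical AVs on a ring, where the leader of vehicle $n$ is vehicle $n-1$ modulo $N$.

**Theorem 3.**

(i) *Suppose that either $\kappa>2$ and $V<\Theta_1$, or the acceleration limits are symmetric, $\kappa\ge5$ and $V<\Theta_2$. Then, for every $N$, every ring length and every initial state, all speeds converge to a common constant.*

(ii) *Suppose the acceleration limits are symmetric, $\kappa\ge5$ and $V\ge\Theta_3$. Then, for all large $N$, the ring with equilibrium speed $V/2$ carries a periodic traveling wave that sweeps $[0,V]$.*

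*Proof.* (i) By Lemma 1, all states are bounded. We show that every locally uniform limit of shifts $v_n(t_i+\cdot)$, with $t_i\to\infty$, is constant.

Under the first hypothesis, sum (6) around the ring. The left sides cancel, so $\sum_n\int_0^t\mathcal L_n$ is bounded. Choose $\kappa'\in(2,\kappa)$ with $V\le\Theta_1(\kappa',h)$. By Lemma 2, $\mathcal L_n-(\kappa-\kappa')\dot v_n^2$ has nonnegative integral over each excursion.

Each vehicle has at most two incomplete excursions in $[0,t]$. Their contribution is bounded below, since $a_n$ is bounded, $v_n$ is monotone on them, and $\int\dot a_n\dot v_n$ is an integral of $\sigma$ over a bounded interval. Hence $\dot v_n\in L^2(0,\infty)$, and the limits are constant.

Under the second hypothesis, Theorem 2 shows that the limits satisfy $v_n=F*v_{n-1}$ on $\mathbb R$. Thus $v_n=F^{*N}*v_n$. A bounded continuous function fixed by convolution with a probability density is constant (Choquet and Deny, 1960).

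In both cases, bounded spacings force the constants to agree across vehicles. If the common value $v_*$ lies in $(0,V)$, the limiting commands vanish. Then $N\tau v_*$ equals the conserved sum $\sum_ns_n$. So $v_1$ has at most three accumulation values. They form a connected set, and hence there is only one.

(ii) Choose $\lambda\ge4/5$ with $Q(\lambda)=V$. Define a speed profile $\psi$ as follows. It is zero for $t\le0$. It follows the ramp from $a=0$ to $a=1$, which takes time $t_r=\nu_++T-W$. It then rises with slope one to $V$ and stays there.

Set $v(t)=\psi(t)$ and $u(t)=\psi(t+T)$, and define $a$ by (4) with $a(0)=0$. We check (3) on each part.

- For $t\le0$, we have $\dot a=u+c\dot u\ge0$, so $a\le0$.
- Since $\nu_+\le W$ and $\nu_++T\le V$, we have $u=W+t$ on $[0,t_r]$. This is the leader motion required by the ramp.
- On the part with slope one, $a$ is concave. Equality holds in (15) with $T_a=T$ and $p=\beta=0$. So this part ends with $a=1+\lambda(V-\nu_+)-\phi(T)=\lambda V/2>1$. Afterward $a$ is constant.

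By (4), the total change of $a$ is $(T+c-h)V=\lambda V$. The front therefore joins the stationary states $(v,a)=(0,-\lambda V/2)$ and $(V,\lambda V/2)$, in time at most $V+2T$. Its reflection joins them in the opposite direction.

If $NT\ge2(V+2T)$, join the two fronts by equal pauses into a profile of period $NT$, again called $\psi$. Then $v_n(t)=\psi(t-nT)$ solves the ring. By symmetry, the mean of $s_n$ is $\tau V/2$. ∎

By Proposition 2, the interval $[\Theta_2,\Theta_3)$ left undecided has relative width below one percent.

## 6. Example and results

Take the default gains of Li and Zhou (2025): $k_d=1\,\mathrm s^{-2}$, $k_v=2\,\mathrm s^{-1}$ and $\tau=1\,\mathrm s$. Use their speed range of $20\,\mathrm{m/s}$ and symmetric acceleration limits in model (3). Then $\kappa=5$ and $h=3$. Propositions 1 and 2 give
$$
6\le\Theta_1<7.75,\qquad 9.46<\Theta_2\le\Theta_3\le10 .
$$
These bounds alone prove every entry below.

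| $\bar a$ (m/s²) | $V$ | String stable for all leaders | Unique response to all admissible leaders | All rings converge |
|---|---|---|---|---|
| 5 | 4 | yes | yes | yes |
| 2.5 | 8 | no | yes | yes |
| 2 or less | 10 or more | no | no | no |

The linear test is passed in every row, so it can be too optimistic at ordinary acceleration limits. Retuning restores string stability. For a truck with $\bar a=1\,\mathrm{m/s^2}$, the design rule of Section 1 holds with the same $k_v$ and $\tau$ once $k_d\le0.069\,\mathrm s^{-2}$.

## 7. Conclusion

For the saturated linear CF law without delay or windup, energy string stability holds exactly when $\kappa\ge2$ and $V\le\Theta_1$. For symmetric acceleration limits and $\kappa\ge5$, the response to every admissible leader is unique and globally attracting exactly when $V<\Theta_2$. The same number gives the onset of permanent ring waves to within one percent.

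The threshold $\Theta_1$ is specific to the energy (5) and to unrestricted leaders, whereas $\Theta_2$ does not depend on a choice of norm. The periodic motions constructed here are not claimed to be stable or collision-free. Open questions include the uniqueness threshold for $\kappa<5$ or asymmetric limits, the exact ring threshold, and the effect of actuation delay.
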